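# Bounding the Flow Matching Error by the Length of a Likelihood Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow matching fits a vector field, but the quality of the resulting model depends on the probability path that this field generates. Huang et al. (2026) proved that the total variation distance between the exact and learned paths is at most half of a divergence matching loss, which is in turn at most a tractable conditional loss. We give a short proof of both inequalities, with the same constants. Follow one generated sample and record the ratio of the exact density to the learned density at its current position. By the quotient rule, the divergence loss equals the expected length of this real-valued curve. The first inequality then says that displacement is at most length. The second says that averaging curves does not increase length. The argument needs no error PDE, Jacobian determinant, boundary term, or smoothing of the absolute value.

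## 1. Introduction

Flow matching (FM) trains a generative model by fitting a neural vector field $v_t(x)=v_t(x,\theta)$ to a target field $u_t(x)$ (Lipman et al., 2023; Albergo & Vanden-Eijnden, 2023; Liu et al., 2023). The target field carries a prior density $q$ toward the data along a probability path $p_t$. The learned field carries $q$ along another path $\hat p_t$. A natural measure of the resulting error is the total variation (TV) distance
$$
\operatorname{TV}(p_t,\hat p_t)=\frac12\int|p_t(x)-\hat p_t(x)|\,dx .
$$

To control it, Huang et al. (2026) introduced the divergence matching loss
$$
\mathcal L_{\rm DM}=\mathbb E_{t\sim U[0,1],\,x\sim p_t}\Big|\nabla\cdot(u_t-v_t)+(u_t-v_t)\cdot\nabla\log p_t\Big|
$$
and a conditional version $\mathcal L_{\rm CDM}$ that can be estimated from data. Their main result is
$$
2\operatorname{TV}(p_t,\hat p_t)\le\mathcal L_{\rm DM}\le\mathcal L_{\rm CDM},\qquad t\in[0,1].\tag{1}
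$$
For the first inequality, they derive a forced partial differential equation (PDE) for $p_t-\hat p_t$, solve it by Duhamel's formula with the Jacobian determinant of the flow, and change variables twice. For the second, they differentiate the mixture defining $p_t$ under the integral sign and regroup the resulting terms.

We work with the ratio of the densities instead of their difference. Let $X_t$ be a trajectory of the learned sampler and put $\rho_t=p_t(X_t)/\hat p_t(X_t)$. Define $\rho^{x_1}_t$ in the same way from the path conditioned on a data point $x_1$. Writing $\operatorname{Len}$ for the length of a real-valued curve, we show that (1) is, term by term,
$$
\mathbb E\,|\rho_t-\rho_0|\;\le\;\mathbb E\operatorname{Len}(\rho)\;\le\;\mathbb E_{x_1}\mathbb E\operatorname{Len}(\rho^{x_1}).\tag{2}
$$
Since $\rho=\mathbb E_{x_1}\rho^{x_1}$, both steps are the triangle inequality.

### 1.1. Our Contribution

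- We identify the divergence loss of any probability path with the expected length of its likelihood ratio along the sampler (Proposition 3.1 and Corollary 3.2). This is the only computation in the proof.
- We deduce both parts of (1) from this identity (Theorems 3.3 and 4.1). We assume no decay at infinity and never differentiate the mixture under the integral sign.
- We read off from the proof exactly when the TV bound is attained (Remark 3.4).

### 1.2. Some Additional Related Works

Estimates of the same kind as the first inequality in (1) appear in the analysis of probability flow ODEs. Huang, Huang & Lin (2024, Theorem A.1) give two proofs of an $L^1$ estimate for a pair of continuity equations. The first, which is the one we compare with, uses characteristics as Huang et al. (2026) do. Li, Di & Gu (2024, Lemma 4.2) differentiate the TV distance in time, and Guan et al. (2026) extend this method to manifolds. Liu, Liu & Gu (2026, Lemma 7) use renormalization. Table 1 lists what each route needs once the continuity equations are given.

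| Route | Ingredients |
|---|---|
| Characteristics | Forced PDE for the difference, Jacobian of the flow, Duhamel's formula, changes of variables |
| Derivative of TV | Differentiation of an integral over the moving region $\{p_t>\hat p_t\}$, Gauss's theorem on that region |
| Renormalization | Forced PDE for the difference, smoothed absolute value, boundary estimate on large balls, two limits |
| This paper | Quotient rule along one trajectory, Tonelli's theorem |

*Table 1. Routes to the TV bound. In ours, the same computation also gives the conditional bound.*

The evolution of a likelihood ratio along a flow is well known. In logarithmic form, Proposition 3.1 is the work identity of escorted free energy simulation (Vaikuntanathan & Jarzynski, 2008). It also supplies the importance weights of neural samplers (Tian et al., 2024; Albergo & Vanden-Eijnden, 2024). In discrete time, Li, Wei, Chi & Chen (2024) bound TV by tracking density ratios along sampler trajectories.

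Our proof still follows characteristics: for the marginal path, integrating Proposition 3.1 and multiplying by $q$ recovers the Duhamel identity of Huang et al. (2026). The gain comes from the normalization. Dividing by $\hat p_t$ cancels the compression of the flow, and averaging over the sampler cancels the division. Each loss then becomes an expected length, and the separate calculation for the conditional bound disappears.

### 1.3. Organization

Section 2 fixes the setting. Section 3 presents the length identity and the TV bound, and Section 4 treats the conditional loss. Appendix A contains the proofs in full. Appendix B discusses and relaxes the assumptions, and is not needed for Appendix A.

## 2. Flow Matching

We call $(\pi,w)$ a *classical pair* if each $\pi_t$ is a probability density on $\mathbb R^d$, the function $\pi$ is $C^1$ on $[0,1]\times\mathbb R^d$, the vector field $w$ and its first spatial derivatives are continuous there, and
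$$
\partial_t\pi_t+\nabla\cdot(\pi_tw_t)=0.\tag{3}
$$

Let $\mu$ be the data distribution. FM assigns to each data point $x_1$ a conditional path $p_t(x|x_1)$ and a conditional field $u_t(x|x_1)$, both jointly measurable. The exact path is the mixture
$$
p_t(x)=\int p_t(x|x_1)\,\mu(dx_1),\tag{4}
$$
with marginal field $u_t$ and prior $p_0=q$. The model generates a sample by solving
$$
\dot X_t=v_t(X_t),\qquad X_0\sim q,
$$
and the learned path $\hat p_t$ is, by definition, the density of $X_t$. An unadorned $\mathbb E$ denotes expectation over $X_0$.

Huang et al. (2026) refer to earlier papers for their regularity conditions. We use the following explicit ones.

- **(A1)** The pairs $(p,u)$ and $(\hat p,v)$ are classical. In Section 4, so are the conditional pairs $(p(\cdot|x_1),u(\cdot|x_1))$.
- **(A2)** The flow $\phi_t$ of $v$ exists on $[0,1]$, and each $\phi_t$ maps $\mathbb R^d$ onto $\mathbb R^d$. This holds, for example, if $v_t$ is Lipschitz uniformly in $t$.
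- **(A3)** The prior $q$ is positive.

These ask no more than the original proof does. That proof treats the continuity equations classically, uses $\phi_t$ as a change of variables on $\mathbb R^d$, and takes $\log p_t$. Appendix B removes (A3) and the differentiability of $\hat p$.

For a classical pair $(\pi,w)$, define
$$
\begin{aligned}
\mathcal L[\pi,w]&:=\int_0^1\!\!\int\pi_t\,\big|\nabla\cdot(w_t-v_t)+(w_t-v_t)\cdot\nabla\log\pi_t\big|\,dx\,dt\\
&\phantom{:}=\int_0^1\!\!\int\big|\nabla\cdot\big(\pi_t(w_t-v_t)\big)\big|\,dx\,dt .
\end{aligned}\tag{5}
$$
The second line is the product rule. Zeros of $\pi_t$ contribute to neither line, since they are minima and so $\nabla\pi_t=0$ there. The two losses in (1), which may be infinite, are
$$
\mathcal L_{\rm DM}=\mathcal L[p,u],\qquad
\mathcal L_{\rm CDM}=\int\mathcal L\big[p(\cdot|x_1),u(\cdot|x_1)\big]\,\mu(dx_1).
$$

## 3. Error Analysis Along the Sampler

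In this section, we observe a probability path from the moving point $X_t$. We allow an arbitrary classical pair, so that one statement covers the marginal path and all the conditional paths. Assumptions (A1)–(A3) are in force throughout.

### 3.1. ODE for the Ratio of Probability Paths

The *likelihood ratio* of a classical pair $(\pi,w)$ is the random curve
$$
\rho^\pi_t:=\frac{\pi_t(X_t)}{\hat p_t(X_t)},\qquad t\in[0,1].
$$
The flow dilutes the numerator and the denominator at the same rate $\nabla\cdot v_t$. This effect cancels in the ratio, leaving only the mismatch between $w$ and $v$.

**Proposition 3.1.** *The density $\hat p_t$ is positive, and for every classical pair $(\pi,w)$ the curve $\rho^\pi$ is $C^1$ with*
$$
\dot\rho^\pi_t=-\frac{\nabla\cdot\big(\pi_t(w_t-v_t)\big)}{\hat p_t}(X_t).\tag{6}
$$

### 3.2. Error Bound from the Length of the Ratio

The length of a curve $f:[0,1]\to\mathbb R$ is
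$$
\operatorname{Len}(f):=\sup_{0\le t_0<\dots<t_n\le1}\ \sum_{i=1}^n|f_{t_i}-f_{t_{i-1}}|,
$$
which equals $\int_0^1|\dot f_t|\,dt$ when $f$ is $C^1$. In absolute value, the numerator in (6) is the integrand of (5). The denominator is the density of $X_t$, so it disappears when we take expectations.

**Corollary 3.2.** *Every classical pair satisfies $\mathbb E\operatorname{Len}(\rho^\pi)=\mathcal L[\pi,w]$.*

The ratio $\rho:=\rho^p$ of the exact path starts at $1$, and its mean distance from $1$ at time $t$ is $2\operatorname{TV}(p_t,\hat p_t)$. Comparing this distance with the length gives the first half of (1).

**Theorem 3.3** (Huang et al., 2026). *For all $t\in[0,1]$,*
$$
\operatorname{TV}(p_t,\hat p_t)\le\tfrac12\mathcal L_{\rm DM}.
$$
*In particular, $\mathcal L_{\rm DM}=0$ forces $p_t=\hat p_t$.*

**Remark 3.4.** A real-valued curve has length $|f_1-f_0|$ exactly when it is monotone. Hence, when $\mathcal L_{\rm DM}<\infty$, equality holds at $t=1$ if and only if $\rho$ is almost surely monotone.

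This case occurs. Take $d=1$, $v=0$, and distinct Gaussian densities $q,g$ with distribution functions $F_q,F_g$. Then $p_t=(1-t)q+tg$ and $u_t=(F_q-F_g)/p_t$ form a classical pair, and $\rho_t$ is affine in $t$. So the constant $\frac12$ is optimal.

## 4. Conditional Divergence Matching

We now compare the two losses. Let $\rho^{x_1}$ be the likelihood ratio of the conditional path $p(\cdot|x_1)$. All these ratios are taken along the same trajectory and have the same denominator. Evaluating (4) at $X_t$ and dividing by $\hat p_t(X_t)$ therefore gives
$$
\rho_t=\int\rho_t^{x_1}\,\mu(dx_1).\tag{7}
$$
The second half of (1) is thus the convexity of length.

**Theorem 4.1** (Huang et al., 2026). *The losses satisfy $\mathcal L_{\rm DM}\le\mathcal L_{\rm CDM}$. Consequently, for all $t\in[0,1]$,*
$$
\operatorname{TV}(p_t,\hat p_t)\le\tfrac12\mathcal L_{\rm CDM}.
$$

**Remark 4.2.** Length is defined through increments, so the proof never differentiates (7). It also does not use the formula that expresses $u_t$ as a posterior average of the conditional fields.

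## 5. Concluding Remarks

The marginal and conditional divergence losses are expected lengths of likelihood ratios along the learned flow. This reduces the bounds of Huang et al. (2026) to two triangle inequalities, and it shows where each bound loses. The TV bound loses when the ratio reverses direction in time. The conditional bound loses when the ratios of different data points move in opposite directions at the same moment.

## Appendix A. Missing Proofs

**Proposition 3.1.** *The density $\hat p_t$ is positive, and $\rho^\pi$ is $C^1$ and satisfies (6).*

*Proof.* By the chain rule and (3), with all right-hand sides evaluated at $X_t$,
$$
\frac{d}{dt}\pi_t(X_t)=-\nabla\cdot(\pi_tw_t)+v_t\cdot\nabla\pi_t
=-\nabla\cdot\big(\pi_t(w_t-v_t)\big)-\pi_t\,\nabla\cdot v_t.\tag{8}
$$
For the pair $(\hat p,v)$ this reads
$$
\frac{d}{dt}\hat p_t(X_t)=-\hat p_t\,\nabla\cdot v_t.\tag{9}
$$
Equation (9) is a homogeneous linear ODE with initial value $q(X_0)>0$. So $\hat p$ is positive along every trajectory, and hence everywhere by (A2). Now apply the quotient rule to (8) and (9). The terms containing $\nabla\cdot v_t$ cancel, leaving (6). ∎

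**Corollary 3.2.** *$\mathbb E\operatorname{Len}(\rho^\pi)=\mathcal L[\pi,w]$.*

*Proof.* Since $X_t$ has density $\hat p_t>0$, Tonelli's theorem and (6) give
$$
\mathbb E\operatorname{Len}(\rho^\pi)=\int_0^1\mathbb E|\dot\rho^\pi_t|\,dt
=\int_0^1\!\!\int\frac{\big|\nabla\cdot(\pi_t(w_t-v_t))\big|}{\hat p_t}\,\hat p_t\,dx\,dt=\mathcal L[\pi,w].\qquad∎
$$

**Theorem 3.3.** *$\operatorname{TV}(p_t,\hat p_t)\le\frac12\mathcal L_{\rm DM}$, and $\mathcal L_{\rm DM}=0$ forces $p_t=\hat p_t$.*

*Proof.* As $\rho_0=1$,
$$
2\operatorname{TV}(p_t,\hat p_t)=\int\Big|\frac{p_t}{\hat p_t}-1\Big|\,\hat p_t\,dx=\mathbb E|\rho_t-\rho_0|\le\mathbb E\operatorname{Len}(\rho)=\mathcal L_{\rm DM}.
$$
Continuous densities at TV distance zero agree everywhere. ∎

**Theorem 4.1.** *$\mathcal L_{\rm DM}\le\mathcal L_{\rm CDM}$, and $\operatorname{TV}(p_t,\hat p_t)\le\frac12\mathcal L_{\rm CDM}$.*

*Proof.* For any times $t_0<\dots<t_n$, equation (7) gives
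$$
\sum_i|\rho_{t_i}-\rho_{t_{i-1}}|\le\int\sum_i|\rho^{x_1}_{t_i}-\rho^{x_1}_{t_{i-1}}|\,\mu(dx_1)\le\int\operatorname{Len}(\rho^{x_1})\,\mu(dx_1).
$$
Take the supremum over the times and then the expectation. By Tonelli's theorem and Corollary 3.2,
$$
\mathcal L_{\rm DM}=\mathbb E\operatorname{Len}(\rho)\le\int\mathbb E\operatorname{Len}(\rho^{x_1})\,\mu(dx_1)=\mathcal L_{\rm CDM}.
$$
The TV bound now follows from Theorem 3.3. ∎

## Appendix B. Remarks on the Assumptions

### B.1. The Continuity Equation for the Learned Path

Like every route in Table 1, we start from the continuity equation for $\hat p$. When $\hat p$ is $C^1$, this equation follows from the definition of $\hat p_t$ without any Jacobian. Indeed, for every $g\in C_c^\infty(\mathbb R^d)$,
$$
\int g\,\partial_t\hat p_t\,dx=\frac{d}{dt}\mathbb E\,g(X_t)=\mathbb E\,(v_t\cdot\nabla g)(X_t)=-\int g\,\nabla\cdot(\hat p_tv_t)\,dx .
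$$

### B.2. Priors with Zeros and Nondifferentiable Learned Densities

Both theorems remain true without (A3) and without assuming that $\hat p$ is differentiable. Keep (A2), the continuity of $v$ and $\nabla v$, and the assumptions on the exact and conditional pairs.

For this extension only, we use Liouville's classical formula, also called the instantaneous change of variables (Chen et al., 2018). It states that $\phi_t$ pushes a continuous density $f_0$ forward to the continuous density $f_t$ given by
$$
f_t(\phi_t(x))=f_0(x)\exp\Big(-\int_0^t(\nabla\cdot v_s)(\phi_s(x))\,ds\Big).\tag{10}
$$

Let $Z_0$ be standard Gaussian, and let $m_t$ be the density of $Z_t=\phi_t(Z_0)$. By (10), $m$ is positive and satisfies (9) along $Z_t$. These are the only properties of the denominator used to obtain (6). Hence (6), Corollary 3.2 and (7) hold with $(Z,m)$ in place of $(X,\hat p)$.

Formula (10) also shows that $\hat p_t(Z_t)/m_t(Z_t)$ does not depend on $t$. With $\rho_t=p_t(Z_t)/m_t(Z_t)$, this constant is $\rho_0$. So $2\operatorname{TV}(p_t,\hat p_t)=\mathbb E|\rho_t-\rho_0|$ still holds, with the expectation now over $Z_0$, and both theorems follow as before.

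### B.3. A Singular Final Time

Some diffusion paths are regular only for $t<1$. Suppose the assumptions hold on $[0,T]$ for each $T<1$. The proofs apply on $[0,T]$, with the time integral in (5) stopped at $T$. Letting $T\uparrow1$ gives (1) for all $t<1$ by monotone convergence.

If $p_t$ and $\hat p_t$ converge weakly to probability measures $p_1$ and $\hat p_1$, then (1) holds at $t=1$ as well. Indeed, $2\operatorname{TV}(\alpha,\beta)$ is the supremum of $\int g\,d(\alpha-\beta)$ over continuous $g$ with $|g|\le1$, so it is lower semicontinuous under weak convergence.
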